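# A Short Proof That Collaboration Helps Fairness Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vos et al. study agents that audit one platform for different protected attributes. Their main theorem states that collaboration does not increase the audit variance in five of the six combinations of a collaboration strategy with a sampling method. Their proof treats these combinations separately, and the hardest one relies on an identity that fails in general. We prove all five in a few lines, using only that refining a partition lowers the variance within its parts. The proof *(i)* computes no optimal allocation, *(ii)* gives the factor-$m$ gains announced for $m$ agents, and *(iii)* holds for each agent and for any split of her budget.

## 1 Introduction

A regulator who audits a decision-making model can usually send it only a limited number of queries. When several agents examine the same model, each for her own attribute, a response collected by one is also informative for the others.

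De Vos et al. [1] formalize two ways to exploit this. Agents may pool their responses afterwards (*a-posteriori* collaboration), or also plan their queries together (*a-priori* collaboration). Each strategy is combined with uniform, stratified or Neyman sampling. Theorem 5.1 of [1] states that every combination except a-priori stratified sampling is at least as accurate as working alone.

The proof in [1] has five cases. Four compare sample sizes. The fifth, a-priori Neyman sampling, must compare an optimum over $2^m$ strata with $m$ unrelated optima over two groups each. It does so through an identity between these optima, which is false in general (Appendix B.1). This raises the question: *can all five cases be proved together, without knowing any of the optima?*

They can. We evaluate the joint variance at one convenient allocation, and its value there is already below every quantity we need to compare it with.

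**Contributions.**

1. We prove Theorem 5.1 of [1], including the factor-$m$ refinements stated in its proof, with one chain of inequalities (Section 5.1). The variance formulas are those of [1], and no hypothesis is added.
2. We derive the two companion theorems of [1] from explicit finite bounds, stating the non-degeneracy conditions that their limits require (Sections 5.1 and 5.2).
3. We show that the main inequality persists when the variance formulas of [1] are replaced by that of an unbiased stratified estimator (Appendix A). The main proof does not use either appendix.

**Related Work.** The model and the three qualitative statements are due to de Vos et al. [1]. So is the observation that pooling enlarges every sample, which we reuse. We know of no other proof of their theorem. Later work by Biswas et al. [2] addresses a different question, collaboration in the presence of dishonest auditors.

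Comparing optimal, proportional and simple random sampling through the law of total variance is classical; see Neyman [3], Cochran [4, Ch. 5], and Klaassen and Lenstra [5, Eq. (2)]. Our contribution is to notice that this comparison, made inside the groups of one agent, settles the difficult case. Appendix A borrows the idea behind defensive mixtures in importance sampling [6, 7]: a sum of sampling plans dominates each of its terms.

## 2 Background: Variance within Strata

We need one fact. Let an event $g$ of probability $p_g>0$ be partitioned into strata $j$ of probabilities $q_j>0$. For a bounded random variable $Y$, write $\sigma_g^2=\operatorname{Var}(Y\mid g)$ and $s_j^2=\operatorname{Var}(Y\mid j)$. Then

$$
\sum_{j\subseteq g} q_j s_j^2\;\le\;p_g\sigma_g^2. \tag{1}
$$

Indeed, let $\mu=\mathbb E[Y\mid g]$. A variance is at most the mean squared distance to any constant, so $s_j^2\le \mathbb E[(Y-\mu)^2\mid j]$. Multiplying by $q_j$ and summing gives (1).

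## 3 Problem Statement: Auditing Several Attributes

**The Audit.** A model gives a response $Y\in\{0,1\}$ to each of $N$ individuals. Probabilities refer to a uniformly chosen individual. There are $m$ independent, non-constant binary attributes $X_1,\dots,X_m$. Agent $i$ has $R>0$ queries to estimate the demographic parity

$$
D_i=\mathbb P(Y=1\mid X_i=1)-\mathbb P(Y=1\mid X_i=0).
$$

The total budget is $B=mR$.

**Groups and Strata.** Let $G_i$ consist of the two *groups* $\{X_i=0\}$ and $\{X_i=1\}$. A *stratum* is obtained by fixing all $m$ attributes. Each of the $2^m$ strata lies in exactly one group of $G_i$. As in Section 2, we write $p_g,\sigma_g^2$ for groups and $q_j,s_j^2$ for strata.

**Objective.** The accuracy of an audit is measured by the average of the agents' variances. As in [1], sample sizes are nonnegative real numbers. We set $0/0=0$, and $c/0=+\infty$ for $c>0$.

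## 4 Multi-Agent Collaboration and Its Variances

The formulas below define the quantities that the theorem compares. They are Equations (2)–(4) of [1], in the form used in Appendix B of that paper.

**No Collaboration.** Agent $i$ chooses a *split* $r=(r_g)_{g\in G_i}$, a pair of nonnegative numbers with sum $R$. Her variance is

$$
V_i(r)=\sum_{g\in G_i}\frac{\sigma_g^2}{r_g}. \tag{2}
$$

Uniform sampling is the split $u_g=p_gR$. Stratified sampling is the split $r_g=R/2$. Neyman sampling is a split minimizing (2).

**A-posteriori Collaboration.** Agent $i$ also receives the $(m-1)R$ responses of the others, which fall into her groups in proportion to their sizes. Her variance becomes $V_i(r^+)$, where

$$
r_g^+=r_g+(m-1)p_gR. \tag{3}
$$

**A-priori Collaboration.** With uniform sampling, this strategy coincides with the previous one. Otherwise the agents choose an *allocation* $n=(n_j)$ of the $B$ queries to the strata, and each agent is assigned the variance

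$$
W(n)=\sum_j\left(\frac{q_j^2s_j^2}{n_j}-\frac{q_js_j^2}{N}\right). \tag{4}
$$

Stratified sampling takes $n_j=B/2^m$. Neyman sampling attains $W^*=\min_n W(n)$.

## 5 The Effects of Collaboration

Our three theorems carry the same numbers as their counterparts in [1].

### 5.1 When Collaboration Helps

**Theorem 5.1. Outside a-priori stratified sampling, collaboration never increases an agent's variance.** *For every agent $i$ and every split $r$,*

$$
W^*\le V_i(r^+)\le V_i(r),\qquad W^*\le\frac{V_i(r)}m,\qquad V_i(u^+)=\frac{V_i(u)}m .
$$

**Proof.** Evaluate (4) at the proportional allocation $n_j=Bq_j$ and drop the subtracted terms. Then apply (1) to both groups of agent $i$. For any pair $t$ with $0\le t_g\le B$, this gives

$$
W^*\;\le\;\frac1B\sum_j q_js_j^2\;\le\;\frac1B\sum_{g\in G_i}p_g\sigma_g^2\;\le\;V_i(t), \tag{5}
$$

where the last step uses $p_g\le1$ and $t_g\le B$. The choices $t=r^+$ and $t=mr$ yield the two bounds on $W^*$. The other two claims follow from (2), because $r^+\ge r$ and $u^+=mu$. ∎

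Averaging over $i$ gives the five cases of [1]. The table shows the resulting variance as a multiple of the non-collaborative variance under the same sampling method.

| | Uniform | Stratified | Neyman |
|---|---|---|---|
| A-posteriori | $=1/m$ | $\le 1$ | $\le 1$ |
| A-priori | $=1/m$ | excluded in [1] | $\le 1/m$ |

For $m\ge2$ we have $r_g^+>r_g$, so all five gains are strict whenever the non-collaborative variance is nonzero.

Two variants of Neyman sampling are covered as well. If an agent chooses her split to minimize $V_i(r^+)$ instead of $V_i(r)$, her a-posteriori variance can only decrease further. If allocations must satisfy $n_j\le q_jN$, then $B\le N$ and the proportional allocation remains admissible.

**Conclusions.** The proof uses only that $W^*$ is a minimum, and no property of the agents' Neyman splits. This is why the sampling methods need no separate treatment. The result is also stronger than the original: it holds agent by agent, and it ranks a-priori Neyman sampling ahead of every a-posteriori method.

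**Theorem 5.2. When many agents pool their responses, the split no longer matters.** *Let $m\ge2$, and let $p_{\min}$ be the smallest probability of a group. For every agent $i$ and every split $r$,*

$$
\Big(1+\frac1{mp_{\min}}\Big)^{-1}V_i(u^+)\;\le\;V_i(r^+)\;\le\;\Big(1-\frac1m\Big)^{-1}V_i(u^+).
$$

*Hence, if $mp_{\min}\to\infty$, the average a-posteriori variances of stratified and Neyman sampling are asymptotically equivalent to that of uniform sampling.*

**Proof.** Since $0\le r_g\le R$ and $u_g^+=mp_gR$, Equation (3) gives

$$
1-\frac1m\le \frac{r_g^+}{u_g^+}\le1+\frac1{mp_{\min}}.
$$

Substitute this in (2). The two factors do not depend on $i$, so they also bound the averages. ∎

**Conclusions.** The condition holds when the group probabilities stay bounded away from zero. The proof in [1] takes the limit term by term in a sum of growing length, and so uses such uniformity implicitly. Without any condition the equivalence can fail (Appendix B.2).

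### 5.2 When Collaboration Hurts

The excluded case is studied in [1] under the hypothesis that one stratum is large (Observation 1 there).

**Theorem 5.3. Sampling all strata equally can make the variance diverge.** *Suppose that a stratum $k$ has $q_k\ge1/(2m)$. Then the allocation $n_j=B/2^m$ satisfies*

$$
W(n)\;\ge\;\frac{2^m s_k^2}{4m^2B}-\frac14 .
$$

*If such a stratum exists for every $m$, with $s_k$ bounded away from zero, and if $B$ or $R$ is fixed, then $W(n)\to\infty$ as $m\to\infty$.*

**Proof.** Among the positive terms of (4), keep only that of $k$. The subtracted terms total at most $1/4$, because $s_j^2\le1/4$, $\sum_jq_j=1$ and $N\ge1$. ∎

**Conclusions.** The proof in [1] likewise treats $s_k$ as a nonzero constant. Some such condition is needed, since a constant model has $W=0$. As in [1], the limit concerns formula (4), in which $n_j$ eventually drops below one query.

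## 6 Conclusions and Future Work

The main theorem of [1] follows from two observations: pooling enlarges samples, and the proportional allocation already meets every bound required of the optimal one. Like [1], we work with real-valued sample sizes. A natural next step is to quantify the cost of rounding them and of random pooled counts, especially when the budget is smaller than the number of strata.

## Appendix A: An Unbiased Estimator

Formula (4) weights stratum $j$ by $q_j$, as is appropriate for the population mean of $Y$. An unbiased estimate of $D_i$ needs the larger weights $q_j/p_g$. We check here that the benefit of collaboration does not depend on this modelling choice.

Draw $n_j$ responses with replacement from each stratum $j$, all independently, and let $\bar Y_j$ be their mean. Estimate the mean of group $g$ by $\sum_{j\subseteq g}(q_j/p_g)\bar Y_j$. The difference of the two estimates for $G_i$ is unbiased for $D_i$, with variance

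$$
U_i(n)=\sum_{g\in G_i}\sum_{j\subseteq g}\frac{q_j^2s_j^2}{p_g^2\,n_j}.
$$

As before, we extend this formula to real allocations. If every agent follows her own split, the expected number of pooled queries in stratum $j$ is

$$
n_j^+=\sum_{g\supseteq j}\frac{r_gq_j}{p_g},
$$

where the sum has one group for each agent. These numbers add up to $\sum_g r_g=B$.

**Theorem A.1. Collaboration also helps the unbiased estimator.** *For any splits and every agent $i$, we have $U_i(n^+)\le V_i(r)$. If all splits are uniform, then $U_i(n^+)\le V_i(u)/m$. In particular,*

$$
\min_n\frac1m\sum_iU_i(n)\;\le\;\frac1m\sum_iV_i(r). \tag{6}
$$

**Proof.** For $j\subseteq g$ we have $n_j^+\ge r_gq_j/p_g$. By (1),

$$
U_i(n^+)\le\sum_{g\in G_i}\frac{\sum_{j\subseteq g}q_js_j^2}{p_gr_g}\le V_i(r).
$$

For uniform splits, all $m$ terms of $n_j^+$ equal $Rq_j$, which improves the first inequality by a factor $m$. Finally, $n^+$ is a candidate in the minimum (6). ∎

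All five inequalities therefore persist, with a-priori Neyman sampling now meaning the minimizer in (6). The additional factor $m$ for that case is specific to formula (4), as Appendix B.3 shows.

## Appendix B: Counterexamples

In these examples, a *fair coin* is a balanced, unprotected input bit independent of the attributes. All probabilities are rational, so finite populations realize them.

### B.1 The identity in the original proof

Appendix B.2.3 of [1] writes the optimal allocation as $n_j=mR_j^*$ and bounds $W^*$ by $S/m$, where $S=\sum_js_j^2/R_j^*$. It then identifies $S$ with the non-collaborative Neyman variance.

Take balanced attributes and let $Y$ be a fair coin. All conditional variances equal $1/4$, so the non-collaborative Neyman variance is $1/R$. The optimal allocation has $R_j^*=R/2^m$, so $S=4^{m-1}/R$. For every $m\ge2$ the identity fails, and even the intermediate bound $S/m$ exceeds $1/R$.

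### B.2 Rare groups in Theorem 5.2

Let $\mathbb P(X_i=1)=2^{-i}$ and let $Y$ be a fair coin. By Theorem 5.1, the average a-posteriori variance under stratified sampling is at most $1/R$. Under uniform sampling, the group $\{X_m=1\}$ alone contributes $2^m/(4m^2R)$ to the average. The ratio of the two averages is at most $4m^2/2^m$, which tends to $0$.

### B.3 Inequality (6) is sharp for every $m$

Let $\mathbb P(X_i=1)=\varepsilon$ for all $i$, with $\varepsilon$ rational. Let $Y=0$ when all attributes are $0$, and let $Y$ be a fair coin otherwise.

The group $\{X_i=1\}$ has variance $1/4$, and the group $\{X_i=0\}$ has variance at most $m\varepsilon$. The split proportional to $\sigma_g$ shows that each agent's non-collaborative Neyman variance is at most $(1+2\sqrt{m\varepsilon})^2/(4R)$.

Let $e_i$ be the stratum in which only $X_i$ equals $1$. It has variance $1/4$ and relative weight $(1-\varepsilon)^{m-1}$ in $\{X_i=1\}$. For any allocation, $\sum_in_{e_i}\le mR$, so the inequality between arithmetic and harmonic means gives

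$$
\frac1m\sum_iU_i(n)\;\ge\;\frac{(1-\varepsilon)^{2m-2}}{4m}\sum_i\frac1{n_{e_i}}\;\ge\;\frac{(1-\varepsilon)^{2m-2}}{4R}.
$$

For Neyman splits, both sides of (6) therefore tend to $1/(4R)$ as $\varepsilon\to0$.
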